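# Anchor-Free Algorithms for Split Equality Problems: No Strong Convergence Guarantee with Constant Coefficients, and a Sharp Threshold for One-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given closed convex sets $C_i$, $Q_j$ in Hilbert spaces and bounded linear operators $A$, $B$, the multiple-sets split equality problem asks for $x\in\bigcap_iC_i$ and $y\in\bigcap_jQ_j$ with $Ax=By$. The standard strongly convergent algorithms keep an anchor, that is, a vector which need not approach the solution. We study what can be done without one.

First, no recursion built from projections and affine combinations with constant coefficients converges strongly to a solution for all consistent problems and all initial values, even for two sets and $A=B=I$. Any finite number of stored points and of projections per step is allowed, and neither sign conditions nor Fejér monotonicity are assumed. With prescribed variable coefficients, an anchor-free scheme can converge strongly on all these problems, but summable errors can then make it unbounded.

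Second, we consider deterministic methods that carry one point from step to step, move in the span of the residuals of the current step, and choose their coefficients by any rule. For a nondecreasing function $\omega$, we require all later trial points to stay within $O(\omega(\delta))$ of an iterate at distance $\delta$ from the solution set. Such a method can solve all consistent problems in norm if and only if $\liminf_{\delta\downarrow0}\omega(\delta)/\sqrt\delta>0$.

## 1. Introduction and Preliminaries

### 1.1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. The data of the multiple-sets split equality problem (MSSEP) are closed convex sets $C_1,\dots,C_N\subseteq H_1$ and $Q_1,\dots,Q_M\subseteq H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. One seeks

$$x\in\bigcap_{i=1}^NC_i,\qquad y\in\bigcap_{j=1}^MQ_j,\qquad Ax=By.\tag{1}$$

The case $N=M=1$ is Moudafi's split equality problem (SEP) [1]. The case $B=I$ gives the split feasibility problems of [2, 3].

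Adding copies of the whole space, we may take $M=N$. Put $S_i=C_i\times Q_i$ and $G(x,y)=Ax-By$. The solution set is denoted by $\Gamma$, and the problem is *consistent* if $\Gamma\ne\emptyset$.

Shi, Chen and Wu [4] introduced (1). They observed that strongly convergent algorithms of Tikhonov type place exact requirements on their coefficients, and they looked for milder ones. For the iteration

$$w_{n+1}=(1-\alpha_n)Tw_n+\alpha_nP_{S_{i(n)}}Tw_n,\qquad T=I-\gamma G^*G,\tag{2}$$

with cyclic $i(n)$ and $0<\gamma<2/\|G\|^2$, they needed only $0<\liminf\alpha_n\le\limsup\alpha_n<1$. The convergence they obtained is weak. It is natural to ask whether a better designed formula would converge strongly under equally mild conditions.

Strong convergence has been disproved for one algorithm after another. After the examples of Genel and Lindenstrauss [5] and Baillon [6], Hundal [7] settled alternating projections, and Bauschke, Matoušková and Reich [8] settled averaged projections. Recent examples treat the Douglas–Rachford algorithm for two sets [9, 10], Cesàro means [11] and FISTA [12].

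In the other direction, the methods of Halpern [13, 14] and Haugazeau [15] converge strongly by retaining an anchor. Tikhonov regularization uses the origin in the same way. Dykstra's algorithm [16] retains correction vectors from which the starting point can be recovered.

We prove two results about algorithms that keep no such vector.

1. **Prescribed coefficients (Theorem 7, Corollary 8).** No anchor-free scheme of projections and affine combinations with constant coefficients converges strongly on all consistent SEPs. So for such schemes, no condition that admits constant sequences, as the condition of [4] does, can give a strong convergence theorem. Variable coefficients can give one, but only by giving up tolerance of summable errors.

2. **Adaptive coefficients (Theorems 10 and 13).** For deterministic one-point methods we find the exact price of strong convergence. An iterate at distance $\delta$ from $\Gamma$ must be allowed to be followed by trial points at distance of order $\sqrt\delta$ from it. An explicit algorithm for the MSSEP attains this order.

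The first result contains the failure of strong convergence for alternating projections, averaged projections and the Douglas–Rachford algorithm, though not the special geometry of the known examples. It does not contain the results of [11, 12].

Several ingredients are borrowed. Driving a point along a weakly null curve by ever weaker forces is the idea of [5–7]. We take the Gaussian curve from Bauschke and Tung [11]. Building a problem in response to an algorithm goes back to Nemirovski and Yudin [17]. Impossibility theorems for whole classes of splitting schemes, on a different question, appear in Ryu [18].

The difficulty here is that a general scheme has no monotone quantity. It may cling to old constraints and undo its earlier corrections. Lemma 4 overcomes this by forcing the scheme off each constraint at a negligible cost.

### 1.2. Preliminaries

We write $P_D$ for the projection onto a nonempty closed convex set $D$, and $d(\cdot,D)$ for the distance to it. We often use the fact that $P_{D'}u=P_Du$ whenever $P_Du\in D'\subseteq D$.

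**Lemma 1** (see [19]). *Let $D_n$ and $D$ be nonempty closed convex subsets of a Hilbert space. Suppose that every point of $D$ is a strong limit of points $u_n\in D_n$, and that $D$ contains all weak cluster points of bounded sequences $u_n\in D_n$. Then $P_{D_n}u\to P_Du$ for every $u$. In particular, this holds when the $D_n$ decrease to $D$.*

**Lemma 2** (see [20] and [21, Chapters 12 and 23]). *Let $f$ be a differentiable convex function on a Hilbert space, with a nonempty set $\Gamma$ of minimizers. For $t\ge0$ let $J_t=(I+t\nabla f)^{-1}$.*

*(i) The point $J_tc$ minimizes $tf+\frac12\|\cdot-c\|^2$. The map $J_t$ is nonexpansive and fixes each point of $\Gamma$.*

*(ii) The functions $f(J_tc)$ and $\|\nabla f(J_tc)\|$ are nonincreasing in $t$.*

*(iii) $J_tc\to P_\Gamma c$ strongly as $t\to\infty$.*

From now on $X=L^2(\mathbb R)$.

**Lemma 3.** *There is a smooth curve $\phi:[0,\infty)\to X$ such that $\phi(t)\rightharpoonup0$ and $\|\phi(t)\|\to1$ as $t\to\infty$, and*

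$$\|\phi\|\le2,\qquad 1\le\|\phi'\|\le3,\qquad\|\phi''\|\le7.$$

*Its unit tangent $b=\phi'/\|\phi'\|$ is $7$-Lipschitz, and*

$$\langle b(s),\phi(t)-\phi(s)\rangle\ge\tfrac13(e^{-s}-e^{-t})\qquad(0\le s\le t).\tag{3}$$

*Proof.* Let $\psi(t)\in X$ be the function $\lambda\mapsto(2/\pi)^{1/4}e^{-(\lambda-t)^2}$. Then $\psi(t)\rightharpoonup0$ and $\langle\psi(s),\psi(t)\rangle=e^{-(t-s)^2/2}$. Differentiation gives $\|\psi'\|=1$, $\psi'\perp\psi$ and $\|\psi''\|=\sqrt3$.

Put $\phi=r\psi$ with $r(t)=1+e^{-t}$. Then $1\le\|\phi'\|^2\le5$ and $\|\phi''\|\le3+2\sqrt3<7$. Also $\|b'\|\le\|\phi''\|/\|\phi'\|\le7$.

With $\tau=t-s$ and $E=e^{-\tau^2/2}$, we have

$$\begin{aligned}\langle\phi'(s),\phi(t)-\phi(s)\rangle&=e^{-s}\big(r(s)-r(t)E\big)+r(s)r(t)\tau E\\&\ge e^{-s}(1-E+\tau E)\ge e^{-s}\min\{1,\tau\}\ge e^{-s}-e^{-t}.\end{aligned}$$

This gives (3). ∎

Both negative results rest on the following game. Fix a nondecreasing function $\Omega$ on $(0,\infty)$ with

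$$\Omega(\delta)\ge\delta,\qquad\liminf_{\delta\downarrow0}\frac{\Omega(\delta)}{\sqrt\delta}=0.\tag{4}$$

The game starts at $p_0=\phi(0)$. In round $k\ge1$ we make a *push*: we choose a unit vector $a_k\in X$, a depth $\delta_k>0$ and a tolerance $\tau_k>0$. Put

$$\ell_k(p)=\langle a_k,p-p_{k-1}\rangle-\delta_k,\qquad K_k=\bigcap_{j\le k}\{\ell_j\ge0\},\qquad z_k=p_{k-1}+\delta_ka_k.\tag{5}$$

The push is *admissible* if $\|z_k\|\le3$ and $\ell_j(z_k)>0$ for all $j<k$. In that case $z_k\in K_k$, and $K_k$ has interior points.

An opponent then replies with a point $p_k\in K_k$, subject to two rules.

- **(R1)** $\|p_k-p_{k-1}\|\le\Omega(\delta_k)$.
- **(R2)** If $\ell_j(p_{k-1})>\Omega(\delta_k)$ for all $j<k$ with $a_j\ne a_k$, then $d(p_k-p_{k-1},\mathbb Ra_k)\le\tau_k$.

Thus the direction of the reply is restricted only when all constraints with other normals are out of reach.

**Lemma 4.** *Admissible pushes can be chosen so that, whatever the replies, some subsequence $(\xi_j)$ of $(p_k)$ and some $z\in\bigcap_kK_k$ satisfy $\xi_j\rightharpoonup z$ and $\|\xi_j-z\|\to1$.*

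*Proof.* **Parameters.** For $q=0,1,\dots$ put $\rho_q=e^{-q-2}/36$. By (4), both $\Omega(\beta)$ and $\Omega(\beta)^2/\beta$ tend to $0$ along some sequence $\beta\downarrow0$. So we can choose numbers $\beta_q>0$ such that the sequence $h_q=\Omega(\beta_q)/\rho_q$ is nonincreasing and

$$h_q\le\rho_q,\qquad14h_q\Omega(\beta_q)\le\beta_q.\tag{6}$$

Put $t_0=0$ and $t_j=t_{j-1}+h_q$, where $q=\lfloor t_{j-1}\rfloor$. Then $t_j\to\infty$. The numbers $\Delta_j=e^{-t_{j-1}}-e^{-t_j}$ are nonincreasing, and

$$\Delta_j\ge h_qe^{-q-2}=36\rho_qh_q.\tag{7}$$

We play in stages. Stage $j\ge1$ consists of finitely many pushes, all in the direction $b_j=b(t_j)$. It leads from $\xi_{j-1}$ to a position $\xi_j$, where $\xi_0=p_0$. We shall ensure that

$$\big\|\xi_j-\xi_{j-1}-\big(\phi(t_j)-\phi(t_{j-1})\big)\big\|\le\Delta_j/6.\tag{8}$$

Suppose that the stages before $j$ have been played and satisfy (8). Call the functions $\ell_k$ introduced in them *old*. An old function $\ell$ from stage $i$ is nonnegative at $\xi_i$, so

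$$\ell(p)\ge\langle b_i,p-\xi_i\rangle\qquad(p\in X).\tag{9}$$

Adding the estimates (8) and using (3), we obtain

$$\langle b_i,\xi_m-\xi_i\rangle\ge\tfrac16(e^{-t_i}-e^{-t_m})\qquad(1\le i\le m<j).\tag{10}$$

Write $\rho,\beta,h$ for the parameters with index $q=\lfloor t_{j-1}\rfloor$.

**Leaving the old constraints.** Begin stage $j$ with one push of depth $\beta$ and any tolerance. The reply has the form $p'=\xi_{j-1}+v$, where

$$\langle b_j,v\rangle\ge\beta,\qquad\|v\|\le\Omega(\beta)=\rho h.\tag{11}$$

We claim that all old functions are positive at $\xi_{j-1}+v$, for every $v$ satisfying (11). For those from stage $j-1$, this follows from (9) and (6), because

$$\langle b_{j-1},v\rangle\ge\beta-7h\,\Omega(\beta)\ge\beta/2.$$

For those from a stage $i\le j-2$, it follows from (9), (10) and (7), because

$$\langle b_i,\xi_{j-1}+v-\xi_i\rangle\ge\Delta_{j-1}/6-\rho h\ge5\rho h.$$

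The vector $\beta b_j$ satisfies (11). Hence this push meets the positivity condition for admissibility.

**Following the tangent.** Put $p''=p'+h\phi'(t_j)$. Taylor's formula gives

$$\big\|p''-\xi_{j-1}-\big(\phi(t_j)-\phi(t_{j-1})\big)\big\|\le\rho h+\tfrac72h^2\le5\rho h.\tag{12}$$

Thus (8) holds with $p''$ in place of $\xi_j$. The argument for (10) shows that all old functions are positive at $p''$. They are affine and finite in number. So there is $\sigma\in(0,\rho h/2]$ such that all of them are at least $3\sigma$ on the segment $[p',p'']$.

Choose $\delta>0$ with $\Omega(\delta)<\sigma$. Make pushes of depth $\delta$ in the direction $b_j$, with tolerances whose sum is less than $\sigma$. Stop as soon as the position $p$ satisfies $\langle b_j,p-p'\rangle\ge\|p''-p'\|$.

By induction, the position before each push is within $\sigma$ of $[p',p'']$. Indeed, at such a position all old functions are at least $2\sigma>\Omega(\delta)\ge\delta$. So the push meets the positivity condition, and (R2) applies. The component of the position along $b_j$ increases by an amount in $[\delta,\sigma)$. The orthogonal component changes by at most the tolerance.

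The stage therefore ends after finitely many pushes, at a point $\xi_j$ with $\|\xi_j-p''\|\le2\sigma\le\rho h$. Now (12) and (7) give (8).

It remains to check the norm condition. By (8), $\|\xi_{j-1}\|\le2+\frac16$. Every $z_k$ of stage $j$ lies within $5h$ of $\xi_{j-1}$. Hence $\|z_k\|\le3$, and all pushes are admissible.

**The limit.** Since $\sum_j\Delta_j=1$, (8) shows that $\xi_j-\phi(t_j)$ converges strongly to some $z$. By Lemma 3, $\xi_j\rightharpoonup z$ and $\|\xi_j-z\|\to1$. Each $K_k$ is weakly closed and contains all but finitely many $\xi_j$. Hence it contains $z$. ∎

## 2. Iterative Algorithms for SEP

This section concerns the simplest SEP, in which $H_1=H_2=H_3=H$ is separable and $A=B=I$. A problem is then a pair $(C,Q)$, and we identify its solutions with the points of $C\cap Q$. Every algorithm for the MSSEP must handle this case, since one can take all $C_i=C$ and all $Q_j=Q$.

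**Algorithm 5** (general scheme). The *state* at step $n$ is a finite list $W_n=(w_n^1,\dots,w_n^{d_n})$ of points of $H$. Step $n$ extends this list by finitely many points. Each new point has one of the forms

$$P_Cu,\qquad P_Qu,\qquad\sum_j\lambda_ju_j\quad\Big(\lambda_j\in\mathbb R,\ \sum_j\lambda_j=1\Big),\tag{13}$$

where $u$ and the $u_j$ are already on the list. The entries of the completed list are the *points of step $n$*. Designated entries form $W_{n+1}$.

The instructions, including the $\lambda_j$, depend only on $n$. The scheme has *constant coefficients* if they do not depend on $n$ either.

Periodic instructions become constant when one period is treated as a step. The scheme commutes with translations and dilations, and it acts componentwise on an orthogonal sum of problems. We write $|W-z|=\max_i\|w^i-z\|$.

Call $(C,Q)$ *regular* if $C$ is an intersection of finitely many closed half-spaces (possibly none), $Q$ is a closed affine subspace, and $Q\cap\operatorname{int}C\ne\emptyset$. We need two properties of schemes.

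- The scheme is **anchor-free** if, for every regular problem and every $W_0$, there is a solution $z$ with $|W_n-z|\to0$.
- The scheme is **stable** if there is $L\ge1$ with the following property. For every regular problem, every solution $z$, and every state $W$ supplied at any step $m$, all points $u$ of the steps $n\ge m$ satisfy

$$\|u-z\|\le L|W-z|.\tag{14}$$

It suffices to check the first property in finite dimensions. To see this, translate so that $0\in Q\cap\operatorname{int}C$. The run then stays in the span of the initial points, the normals of $C$, and the projections of these vectors onto $Q$.

Under their usual convergence conditions, iteration (2) with state $(x_n,y_n)$, alternating and averaged projections, and the Douglas–Rachford iteration are all anchor-free.

By *summable errors* we mean that $W_n$ is replaced by $W_n+E_n$ before step $n$, where $\sum_n|E_n|<\infty$. The following uniform boundedness principle is the reason that stability need not be assumed.

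**Lemma 6.** *If a scheme is not stable, then on some consistent problem summable errors make its points unbounded. If it also has constant coefficients, then on some consistent problem its states are unbounded without any errors. In both cases $Q$ can be taken to be a closed subspace.*

*Proof.* Translate and dilate examples that violate (14). For each $i\ge1$ we obtain a regular problem $(C^i,Q^i)$ with solution $0$, an index $m_i$, and a state $W^i$ with $|W^i|=2^{-i}$. When supplied at step $m_i$, this state leads to a point of norm greater than $i$.

Take the orthogonal sum of these problems. Start from $0$, and insert $W^i$ as an error in component $i$ at step $m_i$. That component is $0$ until then, and afterwards it reaches norm greater than $i$. This proves the first assertion.

With constant coefficients we may take all $m_i=0$ and use $\bigoplus_iW^i$ as the initial state. Since $0$ is a solution, the points of step $n$ have norm at most a fixed multiple of $|W_n|$. Hence the states are unbounded. ∎

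**Theorem 7.** *Let Algorithm 5 be anchor-free.*

*(1) If it is stable, there are a consistent problem and an initial state such that the points of the run are bounded, but no sequence consisting of one point from each step converges strongly.*

*(2) If it has constant coefficients, there are a consistent problem and an initial state for which at least one stored sequence $(w_n^i)_n$ does not converge strongly.*

*(3) If $(w_n^1)_n$ converges strongly for every consistent problem and every initial state, then on some consistent problem summable errors make the points of the run unbounded.*

*In each example, $Q$ is a closed subspace.*

*Proof.* Assertions (2) and (3) follow from (1) and Lemma 6. To prove (1), we let the scheme act as the opponent in Lemma 4, with $\Omega(\delta)=(2L+1)\delta$.

Let $H=X\oplus\ell^2$ and $Q=X$. Write points of $H$ as $(p,t)$, and let $(e_j)$ be the standard basis of $\ell^2$. After round $k$ we shall have numbers $\varepsilon_1,\dots,\varepsilon_k>0$ and the set

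$$D_k=\{(p,t):\ t_j+\varepsilon_j\ell_j(p)\ge0\text{ for }1\le j\le k\}.\tag{15}$$

The problem $(D_k,Q)$ is regular, and its solution set is $K_k$.

By *run $k$* we mean the run for this problem with all entries of $W_0$ equal to $p_0$. Its states converge to a point $p_k\in K_k$, which is the reply in round $k$. Run $0$, with $D_0=H$, is constant. Put $n_0=0$.

**Choice of $\varepsilon_k$.** Let $(a_k,\delta_k,\tau_k)$ be the next push. Choose $\eta_k>0$ such that

$$\eta_k\le\min\{2^{-k},\delta_k,\tau_k/L\},\qquad L\eta_k\le\varepsilon_j\big(\ell_j(p_{k-1})-\Omega(\delta_k)\big).\tag{16}$$

The second inequality is required for those $j<k$ for which its right side is positive.

By convergence and (14), there is $n_k>n_{k-1}$ such that all points of step $n_k$ in run $k-1$ lie within $\eta_k/2$ of $p_{k-1}$.

All points of run $k-1$ have $t_k=0$. So this is also the run for $D'=D_{k-1}\cap\{t_k\ge0\}$. The set $D_k$ is the image of $D'$ under the map

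$$(p,t)\mapsto\big(p,\ t-\varepsilon_k\ell_k(p)e_k\big).$$

As $\varepsilon_k\to0$, this map and its inverse tend to the identity uniformly on bounded sets. By Lemma 1, $P_{D_k}\to P_{D'}$ pointwise. Since projections are nonexpansive, each point of run $k$ tends to the corresponding point of run $k-1$.

Fix $\varepsilon_k$ so small that corresponding points of the steps $0,\dots,n_k$ differ by at most $\eta_k/2$. The state $W$ of run $k$ at step $n_k$ then satisfies

$$|W-p_{k-1}|\le\eta_k,\qquad|W-z_k|\le2\delta_k.\tag{17}$$

**Rule (R1).** Apply (14) with the solution $z_k$. From step $n_k$ on, all points of run $k$ lie within $2L\delta_k+\delta_k=\Omega(\delta_k)$ of $p_{k-1}$. The same is then true of $p_k$.

**Rule (R2).** Assume its hypothesis, and let $J=\{j\le k:a_j=a_k\}$. Let $D^J$ be defined by the inequalities in (15) with $j\in J$ only. Consider a comparison run for $(D^J,Q)$, started from $W$ at step $n_k$. As above, all its points lie within $\Omega(\delta_k)$ of $p_{k-1}$.

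Put $V=\mathbb Ra_k\oplus\operatorname{span}\{e_j:j\in J\}$. The comparison problem splits along $V\oplus V^\perp$. Its second component is the regular problem $(V^\perp,X\cap V^\perp)$, which has the solution $P_{V^\perp}p_{k-1}$. By (14) and (17), every point $u=(p,t)$ of the comparison run satisfies

$$\|P_{V^\perp}(u-p_{k-1})\|\le L\eta_k.\tag{18}$$

For $j\le k$ outside $J$ we have $e_j\in V^\perp$. Hence (16) gives

$$|t_j|\le L\eta_k\le\varepsilon_j\big(\ell_j(p_{k-1})-\Omega(\delta_k)\big)\le\varepsilon_j\ell_j(p).$$

So every point of the comparison run satisfies the omitted inequalities. Each projection onto $D^J$ in that run is therefore also the projection onto $D_k$, and the comparison run coincides with run $k$. Passing to the limit in (18) gives

$$d(p_k-p_{k-1},\mathbb Ra_k)\le L\eta_k\le\tau_k.$$

**The final problem.** Play the strategy of Lemma 4 and put $C=\bigcap_kD_k$. The point $z$ of that lemma lies in $C\cap Q$.

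By Lemma 1, each point of the run for $(C,Q)$ is the limit of the corresponding points of the runs $k$. By (14), it lies within $L\|p_0-z\|$ of $z$. Moreover, all points of step $n_k$ lie within

$$\frac{\eta_k}2+\sum_{j\ge k}\frac{\eta_j}2\le2^{1-k}$$

of $p_{k-1}$. So any sequence consisting of one point from each step has a subsequence that converges weakly to $z$, while its distance from $z$ tends to $1$. Such a sequence cannot converge strongly. ∎

For recursions, no hypothesis on the behaviour of the scheme remains.

**Corollary 8.** *Let $F(u_1,\dots,u_d)$ be any finite expression formed from $P_C$, $P_Q$ and affine combinations with fixed real coefficients. There are a consistent problem, with $Q$ a closed affine subspace, and initial values for which*

$$w_{n+1}=F(w_n,\dots,w_{n-d+1})$$

*does not converge strongly to a solution.*

*Proof.* Take the last $d$ iterates as the state. If this scheme is not anchor-free, it already fails on a regular problem. Otherwise apply Theorem 7(2). ∎

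Constancy of the coefficients cannot be omitted from Theorem 7(2). Let $U=P_CP_Q$. Halpern's iteration $w_{n+1}=\frac1{n+2}w_0+\frac{n+1}{n+2}Uw_n$ converges strongly [14]. Eliminating $w_0$ gives its known momentum form (see [22]):

$$w_{n+1}=\frac{n+1}{n+2}(w_n+Uw_n)-\frac n{n+2}Uw_{n-1}.\tag{19}$$

With state $(w_n,Uw_{n-1})$, this scheme is anchor-free and strongly convergent. It magnifies small errors, and Theorem 7(3) shows that every such scheme must do so.

Dykstra's algorithm has constant coefficients, and its main sequence converges strongly. It is not anchor-free, and its correction vectors may be unbounded. We do not decide whether constant coefficients can suffice when the additional stored vectors are only required to remain bounded.

## 3. Iterative Algorithms for MSSEP

We return to problem (1) and allow the coefficients to adapt to the run.

**Algorithm 9** (one-point method). Start from $w_0\in H_1\times H_2$. Step $n$ forms finitely many *trial points* $u_0=w_n,u_1,\dots,u_l=w_{n+1}$ with

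$$u_j-w_n\in\operatorname{span}\{G^*Gu_r,\ u_r-P_{S_i}u_r:\ r<j,\ 1\le i\le N\}.\tag{20}$$

The number $l$ and the coefficients are chosen by a deterministic rule, which need not be continuous. The rule may use $A$, $B$, $w_0$ and all projections evaluated so far, including those of earlier steps. It has no other information about the sets.

This allows line searches, extrapolation, and finite inner iterations of any length that are restarted from $w_n$.

Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. The method has **modulus $\omega$** if, for all $R,A,B,N$, there is a constant $\kappa$ with the following property. On every consistent problem with these operators and $d(w_0,\Gamma)\le R$,

$$\|u-w_m\|\le\kappa\,\omega\big(d(w_m,\Gamma)\big)\tag{21}$$

for every $m$ and every trial point $u$ of the steps $n\ge m$.

For example, (2) has modulus $\omega(\delta)=\delta$, however the $\alpha_n\in[0,1]$ are chosen. So does every method whose later trial points satisfy $\|u-z\|\le L\|w_m-z\|$ for all $z\in\Gamma$, with any fixed $L$.

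**Theorem 10.** *Suppose that a one-point method has a modulus $\omega$ with $\liminf_{\delta\downarrow0}\omega(\delta)/\sqrt\delta=0$. Then for every $N\ge1$ there are a consistent MSSEP and an initial point for which $(w_n)$ does not converge strongly to a solution. One can take $H_2=H_3=\mathbb R$, $B=I$ and all $Q_j=\{0\}$.*

*Proof.* Let $H_1=X\oplus\ell^2\oplus\mathbb R$, with points $(p,s,t)$, and let $A(p,s,t)=t$. Take the other data as in the statement, and put $w_0=((p_0,0,0),0)$. Let $\kappa$ be the constant in (21) for $R=6$. We use Lemma 4 with

$$\Omega(\delta)=\kappa\,\omega(2\delta)+3\delta,$$

which satisfies (4).

In run $k$, all the sets $C_i$ are equal to

$$D_k=\big\{(p,s,t):\ t\ge0,\quad s_i\ge2^{-i}-4^it\ \ (i\ge1),\quad t+\varepsilon_j\ell_j(p)\ge0\ \ (j\le k)\big\}.\tag{22}$$

The solution set $\Gamma_k$ is described by $p\in K_k$, $s_i\ge2^{-i}$ for all $i$, and $t=y=0$, where $K_0=X$. Since $\|p_0\|\le2$ and $\|z_k\|\le3$, we have $d(w_0,\Gamma_k)\le6$.

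If some run $k$ fails to converge strongly to a solution, we are done. Otherwise let $\bar w_k$ be its limit, and take the $X$-component $p_k$ of $\bar w_k$ as the reply. In run $0$ this component stays equal to $p_0$.

**All evaluated projections have $t>0$.** Suppose that $s$ has finite support, and let $(p',s',t')=P_{D_k}(p,s,t)$. Minimizing in each coordinate gives

$$s_i'=\max\{s_i,\ 2^{-i}-4^it'\}.\tag{23}$$

Assume that $t'=0$, and take $i$ with $s_i=0$. Replace $t'$ by $\lambda>0$ and $s_i'$ by $2^{-i}-4^i\lambda$. The new point belongs to $D_k$. At $\lambda=0$, its squared distance from $(p,s,t)$ has derivative $-2t-2^{i+1}$. This is negative for large $i$, a contradiction.

Hence $t'>0$, and (23) shows that $s'$ has finite support. The vectors $G^*Gu$ have zero $p$- and $s$-components. By (20) and induction, every trial point has finitely supported $s$. So every evaluated projection onto $D_k$ has $t'>0$.

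**Choice of $\varepsilon_k$.** Given the next push, choose $n_k>n_{k-1}$, where $n_0=0$, so that run $k-1$ satisfies

$$\|w_{n_k}-\bar w_{k-1}\|\le\min\{2^{-k},\delta_k,\tau_k\}.\tag{24}$$

Only finitely many projections onto $D_{k-1}$ are evaluated before step $n_k$, and each has $t'>0$. Choose $\varepsilon_k>0$ so small that all of them belong to $D_k$. The rule then receives the same information in both runs. So runs $k-1$ and $k$ agree up to and including $w_{n_k}$.

**Rules (R1) and (R2).** Let $\bar z$ be obtained from $\bar w_{k-1}$ by replacing its $X$-component by $z_k$. Then $\bar z\in\Gamma_k$ and $\|w_{n_k}-\bar z\|\le2\delta_k$.

By (21), all trial points from step $n_k$ on lie within $\kappa\omega(2\delta_k)+2\delta_k$ of $\bar z$. So do their projections onto the $S_i$. All these points therefore lie within $\Omega(\delta_k)$ of $\bar w_{k-1}$, which gives (R1).

Under the hypothesis of (R2), each $\ell_j$ with $a_j\ne a_k$ is positive at these projections. A projection therefore stays in $D_k$ when it is moved slightly in any direction of $X$ orthogonal to $a_k$. It follows that the $X$-component of each residual $u-P_{S_i}u$ is a multiple of $a_k$.

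By (20), the $X$-component of $w_n-w_{n_k}$ is a multiple of $a_k$ for all $n\ge n_k$. Together with (24), this gives (R2).

**The final problem.** Play the strategy of Lemma 4, and let every $C_i$ equal $\bigcap_kD_k$. This problem is consistent because $\bigcap_kK_k\ne\emptyset$.

The projections evaluated before step $n_k$ are the same in all runs $j\ge k-1$, and they belong to every $D_j$. Hence the final run agrees with run $k-1$ up to $w_{n_k}$. By (24), the $X$-component of $w_{n_k}$ lies within $2^{-k}$ of $p_{k-1}$. Lemma 4 now excludes strong convergence. ∎

The order $\sqrt\delta$ is attainable, even with prescribed coefficients. Define

$$f(w)=\frac{\|Gw\|^2+\sum_{i=1}^Nd(w,S_i)^2}{2(\|G\|^2+N)},\qquad\nabla f(w)=\frac{G^*Gw+\sum_{i=1}^N(w-P_{S_i}w)}{\|G\|^2+N}.\tag{25}$$

Both $\nabla f$ and $I-\nabla f$ are nonexpansive. For a consistent problem, $f$ and $\nabla f$ vanish exactly on $\Gamma$.

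The next algorithm follows Browder's regularization curve [20]. As in (19), the anchor is reconstructed rather than stored. Here it is reconstructed from a single point.

**Algorithm 11.** Given $w_n$, put $u_0=w_n$ and

$$u_{j+1}=\frac{w_n+n\nabla f(w_n)}{n+2}+\frac{n+1}{n+2}\big(u_j-\nabla f(u_j)\big).\tag{26}$$

Set $w_{n+1}=u_{l_n}$, where $l_n=\lceil2(n+2)\ln(n+2)\rceil$.

This is a one-point method. Its analysis uses the following estimates.

**Lemma 12.** *Let the problem be consistent, and put $c_n=w_n+n\nabla f(w_n)$ and $\theta_n=(n+2)^{-2}$. Then $w_n=J_nc_n$, and the trial points of step $n$ satisfy $\|u_j-w_n\|\le\|\nabla f(w_n)\|$. Moreover,*

$$\|c_{n+1}-c_n\|\le\theta_n\|\nabla f(w_n)\|,\qquad\|\nabla f(w_{n+1})\|\le(1+\theta_n)\|\nabla f(w_n)\|.\tag{27}$$

*Proof.* The identity $w_n=J_nc_n$ is the definition of $J_n$. By (26),

$$(n+2)(u_{j+1}-u_j)=c_n-u_j-(n+1)\nabla f(u_j).\tag{28}$$

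For $j=0$ the right side is $-\nabla f(w_n)$. The map in (26) is a contraction with constant $\mu=(n+1)/(n+2)$. Hence

$$\|u_{j+1}-u_j\|\le(1-\mu)\mu^j\|\nabla f(w_n)\|.$$

Summation gives the bound on $\|u_j-w_n\|$.

Continue (26) for one further index. For $j=l_n$, the right side of (28) is $c_n-c_{n+1}$. Since $\mu^{l_n}\le e^{-l_n/(n+2)}\le\theta_n$, the first inequality in (27) follows.

Finally, Lemma 2 gives

$$\|\nabla f(w_{n+1})\|\le\|\nabla f(J_{n+1}c_n)\|+\|c_{n+1}-c_n\|\le(1+\theta_n)\|\nabla f(w_n)\|.\qquad∎$$

**Theorem 13.** *For every consistent MSSEP and every $w_0$, Algorithm 11 converges strongly to a solution. All trial points $u$ of the steps $n\ge m$ satisfy*

$$\|u-w_m\|\le8\sqrt{d(w_0,\Gamma)\,d(w_m,\Gamma)}.\tag{29}$$

*Consequently, for a nondecreasing $\omega$, there is a one-point method with modulus $\omega$ that converges strongly to a solution of every consistent MSSEP from every initial point if and only if*

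$$\liminf_{\delta\downarrow0}\frac{\omega(\delta)}{\sqrt\delta}>0.\tag{30}$$

*Proof.* We use $\sum_n\theta_n<1$ and $\prod_n(1+\theta_n)\le\prod_n(1-\theta_n)^{-1}=2$.

Put $z=P_\Gamma w_0$ and $R=\|w_0-z\|$. By nonexpansiveness,

$$\|\nabla f(w_n)\|\le\|w_n-z\|\le\|c_n-z\|.$$

Since $c_0=w_0$, (27) gives $\|c_n-z\|\le2R$. It also shows that $(c_n)$ converges strongly to some $c$. Then $\|w_n-J_nc\|\le\|c_n-c\|\to0$, and Lemma 2(iii) yields $w_n\to P_\Gamma c$.

To prove (29), fix $n\ge m$. Put $\delta=d(w_m,\Gamma)$ and $D=d(c_m,\Gamma)$, so that $\delta\le D\le2R$. Since $\|\nabla f(w_m)\|\le\delta$, Lemma 12 gives

$$\|\nabla f(w_k)\|\le2\delta\quad(k\ge m),\qquad\|c_n-c_m\|\le2\delta.$$

Let $v=J_nc_m$. Every trial point $u$ of step $n$ satisfies

$$\|u-v\|\le\|u-w_n\|+\|J_nc_n-J_nc_m\|\le4\delta.\tag{31}$$

By convexity and Lemma 2(ii),

$$\langle c_m-w_m,\ v-w_m\rangle=m\langle\nabla f(w_m),v-w_m\rangle\le m\big(f(v)-f(w_m)\big)\le0.$$

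Lemma 2(i) gives $\|v-c_m\|\le D$, while $\|w_m-c_m\|\ge D-\delta$. Therefore

$$\|v-w_m\|^2\le\|v-c_m\|^2-\|w_m-c_m\|^2\le2D\delta\le4R\delta.$$

With (31) and $\delta\le2R$, this yields

$$\|u-w_m\|\le4\delta+2\sqrt{R\delta}\le8\sqrt{R\delta}.$$

If (30) holds, then $\sqrt\delta$ is bounded by a constant multiple of $\omega(\delta)$ on each bounded interval. So Algorithm 11 has modulus $\omega$. If (30) fails, Theorem 10 applies. ∎
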